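\documentclass[12pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{lmodern}
\usepackage[margin=27mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{enumitem,microtype}
\usepackage[authoryear,round]{natbib}
\usepackage[hidelinks]{hyperref}
\setlist[enumerate]{itemsep=4pt,topsep=5pt}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\DeclareMathOperator{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\lH}{\ell_H}
\newcommand{\llow}{\underline{\ell}}
\title{The Value of a Reputation for Auditing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the repeated funding model of Ablyatifov and Lukyanov, a strategic
agency passes audits because it expects the administrator to relax them.
This paper asks how much the administrator gains if the agency suspects
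that she must audit every advance. We assume that she is at least as
patient as the agency, and patient enough to prefer exposing a strategic
agency to obtaining its current project. We derive a closed-form lower
bound on her payoff in every Nash equilibrium. An explicit equilibrium
matches the bound up to a difference of less than two in one exponent,
and exactly when every audited project is inspected. For priors near or
above the trust threshold, an upper bound of the same form holds in all
equilibria in which verified diversion ends funding, whatever monitoring
rule she is suspected of following. As both players become patient, her
guaranteed gain survives only if her discount rate is at most of the
order of the square of the agency's. Long-run spending is much more
sensitive. For the same priors and equilibria, any positive probability
of compulsory auditing ends discretionary audits in finite time and makes
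expected long-run implemented spending independent of audit cost.
\end{abstract}

\section{Introduction}\label{sec:intro}

A grant administrator who audits an agency would often like it to believe
that the audits will never stop. An agency that values funding only as a
chance to divert has no reason to pass an inspection if every later
advance will also be checked. It diverts at once and is exposed. The
administrator can then fund the agencies that pass without checking them
again. The difficulty is that the agency foresees this last step.

\citet{AL2026a} construct an equilibrium in which this difficulty sets a
limit to screening. One clean inspection takes the agency's reputation to
a trust threshold, where the administrator is indifferent about auditing.
Learning then stops. Intermittent audits continue forever, and surviving
strategic agencies implement the audited projects. Cheaper audits raise
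the threshold, so fewer strategic agencies survive and long-run
implemented spending falls. Throughout, the agency is certain that the
administrator is free to relax monitoring.

This paper determines how far the administrator's payoff can be raised by
removing that certainty. With probability $z$ she is under a mandate to
audit every advance. Otherwise she has full discretion and can imitate the
mandate for as long as she likes. The payoff results assume that she is at
least as patient as the agency and prefers a strategic agency's exposure
to its current project.

Our main result is a lower bound on her payoff in every Nash equilibrium,
at fixed discount factors, together with an equilibrium showing that the
bound is tight. Let $\theta$ be the frequency of unaudited advances that
just induces implementation, and put
\[
 \nu=\frac{\ln z}{\ln(1-\theta^2)}.
\]
Under uninterrupted auditing, doubt about the agency survives at most
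$\nu+1$ clean inspections in expectation. At priors $x$ that are audited
in the original model, the administrator is guaranteed her original value
plus $x\Gamma\lambda^{\nu+1}$, for explicit constants $\Gamma>0$ and
$\lambda\in(0,1)$. Our equilibrium gives her the same expression with
exponent $\lfloor\nu\rfloor$. When every audited project is inspected,
this is exactly her lowest equilibrium payoff.

A different monitoring rule or a different equilibrium adds little when
the prior is near or above the trust threshold. Replace the mandate by any
randomized, history-dependent rule for auditing a funded agency. At these
priors, every equilibrium in which verified diversion ends funding
satisfies an upper bound of the same form, with exponent
$\lceil\nu\rceil-1$.

The square in the formula for $\nu$ makes a reputation for auditing slow
to build. A strategic agency loses little by postponing diversion, and it
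gains every future advance if the administrator gives up. A chance
$\theta^2$ of that event after each inspection is enough to keep it
waiting. As both players become patient, the guaranteed gain therefore
depends on the ratio of her discount rate to the \emph{square} of the
agency's. It vanishes under common discounting. At the critical scale,
better detection at unchanged cost lowers it.

Long-run spending can change even when payoffs barely move. For every
$z>0$, discretionary audits end in finite time, and expected long-run
implemented spending no longer depends on audit cost. This holds in every
equilibrium in which verified diversion ends funding, if the prior is near
or above the threshold. It holds at all priors funded in the original
model if, in addition, an administrator known to have discretion obtains
no more than her original value. Within this last class our patience
condition is exact: when it fails, the original long-run outcome survives
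for all small $z$.

The closest work is \citet{AL2026a} and its revision, \citet{AL2026b}.
The revision allows unequal discount factors. It also shows that outside
checks on unaudited projects eventually remove strategic agencies. Both
versions study stationary equilibria with a known administrator. We add no
source of information about the agency, and our bounds do not assume
stationarity. \citet{BD2021} study effort rewarded by later opportunities
to shirk, and in \citet{Bhaskar2019} monitoring ends in dismissal or
permanent trust. Uncertainty about the monitor appears in \citet{HP2016}
and \citet{Lukyanov2026}, where it concerns her ability to monitor.
\citet{Ozdogan2014} studies the disappearance of two-sided reputations
under imperfect monitoring.

The paper also relates to reputation with two long-lived players. Our
equilibrium is a reputational war of attrition, an idea due to
\citet{KW1982} and developed by \citet{AG2000} and \citet{AE2013}.
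Bounding how long an opponent can resist an imitated commitment is the
method of \citet{FL1989} and \citet{Schmidt1993}, and our logarithmic
accounting is in the spirit of \citet{Gossner2011}. Schmidt's conclusion
requires the reputation builder to be sufficiently patient relative to the
opponent. With equal discounting, reputation succeeds under strictly
conflicting interests \citep{CDP2005} and can fail in other games
\citep{CT1997}. For the funding game we identify the relative patience
that is needed and the limiting guarantee at every level of it. Permanent
imitation does not deliver this guarantee, since the administrator gains
by eventually abandoning the audits.

Section~\ref{sec:model} describes the model and
Section~\ref{sec:equilibrium} gives the equilibrium.
Section~\ref{sec:bounds} states the bounds. Section~\ref{sec:policy} turns
to patience and long-run implementation, and Section~\ref{sec:discussion}
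discusses the scope of the results. Longer proofs are in the appendix.

\section{The model}\label{sec:model}

\subsection{Projects, types, and timing}

An administrator and an agency interact in periods $t=0,1,\ldots$. With
probability $x\in(0,1)$ the agency is of type $H$ and implements whenever
it is funded. Otherwise it is of the strategic type $O$. Each period the
administrator publicly chooses no funding ($0$), unaudited funding ($N$),
or audited funding ($A$). A funded strategic agency then privately
implements, for a payoff of zero, or diverts the advance and obtains $R>0$.
After $A$, an inspection occurs with probability $\tau\in(0,1]$,
independently of everything else, and publicly reveals the action. Nothing
else about the action is observed. The administrator obtains $b$ from an
implemented project, pays $k>0$ for funding, and pays a further $c>0$
under $A$.

We add a private type for the administrator, independent of the agency's.
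With probability $z\in(0,1)$ she is of the \emph{mandated} type $M$, which
chooses $A$ until diversion is verified and $0$ thereafter. Otherwise she
is of the \emph{discretionary} type $D$ and maximizes her payoff. All
statements about her payoff refer to type $D$.

The administrator discounts by $\beta$ and the agency by $\rho$. We
multiply her discounted payoff by $1-\beta$ and the agency's by
$(1-\rho)/R$, so that the latter lies in $[0,1]$. Define
\[
 \alpha=\frac{1-\beta}{\beta\tau},\qquad
 \theta=\frac{1-\rho}{\rho\tau},\qquad
 \kappa=1-\beta(1-\tau),\qquad \kappa_\rho=1-\rho(1-\tau).
\]
Then $\kappa=\beta\tau(1+\alpha)$ and $\kappa_\rho=\rho\tau(1+\theta)$. We
always assume
\begin{equation}
 0<\rho\leq\beta<1,\qquad \theta<1,\qquad b>k+c,\qquad \alpha c<k.
 \label{eq:domain}
\end{equation}
For $\rho=\beta$, this is the parameter region of \citet{AL2026a}. Except
in Theorem~\ref{thm:longrun}(ii), we also assume
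\begin{equation}
 \alpha b<k.
 \label{eq:patient}
\end{equation}
This says that $(1-\beta)b<\beta\tau k$. One implemented project is worth
less than a chance $\tau$ of exposing an agency that would otherwise
divert every later advance. The condition holds for all $\beta$ close
enough to one.

\subsection{Beliefs and equilibrium}

A public history $h$ lists the administrator's choices and the inspection
outcomes. It is \emph{clean} if it contains no verified diversion. Its
successors after $A$ are $h^+$ (verified implementation), $h^-$ (verified
diversion), and $h^\circ$ (no inspection). Terms involving $h^\circ$ are
omitted when $\tau=1$. Let $p(h)$ and $z(h)$ be the posterior
probabilities of $H$ and $M$. We mostly use the odds $\ell=(1-p)/p$ of a
strategic agency, whose initial value is $y_0=(1-x)/x$. If type $O$
implements with probability $m(h)$ conditional on $h$ and $A$, then
$\ell(h^+)=m(h)\ell(h)$. The odds do not change without a report.

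Strategies may depend on everything a player has observed. The equilibria
we construct are perfect Bayesian. In them, verified diversion sets $p=0$
permanently, and a choice that $M$ would not make sets $z=0$ permanently.
Our bounds use only Nash equilibrium. An equilibrium has \emph{exclusion}
if, with probability one, no funding follows a verified
diversion.\footnote{If $\rho=\beta$ and $(1-\theta)(b-c)<k$, every Nash
equilibrium has exclusion. Funding an exposed agency reveals type $D$. The
agency would implement only under $A$, and only if a clean finding gave it
a value of at least $\theta$. The administrator's continuation payoff
would then be at most $(1-\theta)(b-k-c)-\theta k<0$, which is impossible.
So an exposed agency never implements and is not funded.}

\subsection{The benchmark}

Put
\[
 p_H=1-\frac cb,\qquad \lH=\frac c{b-c},\qquad
 \mu=\frac{\alpha(k+c)}{1+\alpha},
\]
\[
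 v_A(p)=\frac p{p_H}(b-k-c)-\Bigl(1-\frac p{p_H}\Bigr)\mu,
\]
and define $p_L$ by $v_A(p_L)=0$. The odds at the trust threshold $p_H$
are $\lH$.

When $z=0$, the following is a perfect Bayesian equilibrium under
\eqref{eq:domain}, with $0<p_L<k/b<p_H$. The administrator chooses $0$ on
$[0,p_L]$, $A$ on $(p_L,p_H)$, and $N$ above $p_H$. At $p_H$ she chooses
$N$ with probability $\theta$ and $A$ otherwise. Type $O$ diverts under
$N$ and at $p=0$. Otherwise it implements under $A$ with probability
$\min\{1,\lH/\ell\}$. The administrator's value is
\[
 v(p)=\max\{0,\ pb-k,\ v_A(p)\},
\]
which equals $v_A(p)$ on $[p_L,p_H]$. The agency's value is $0$ on
$[0,p_L]$, $\theta/(1+\theta)$ on $(p_L,p_H)$, $\theta$ at $p_H$, and $1$
above it. This is Theorem~1 of \citet{AL2026a} when $\rho=\beta$. Unequal
discount factors are covered by Proposition~3 of \citet{AL2026b} with a
zero operating margin. We call this equilibrium the \emph{benchmark}.

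Let $G$ be $R$ times the expected long-run fraction of periods with an
implemented project. For $x\in(p_L,p_H)$, the benchmark gives
\begin{equation}
 G=Rx\{1+(1-\theta)\lH\},
 \label{eq:G}
\end{equation}
which falls when auditing becomes cheaper.

\section{Equilibrium imitation and screening}\label{sec:equilibrium}

\subsection{Losses and strategies}

At a clean history, write a continuation payoff as $p(b-k-L)$ and call $L$
the \emph{loss}. A loss of zero corresponds to funding type $H$ alone,
without audits. Suppose that funding stops after verified diversion and
that type $O$ diverts under $N$. A later clean history with odds
$\tilde\ell$ has $p(1+\tilde\ell)$ times the probability it has under type
$H$. Hence $L$ is the normalized discounted expectation, under type $H$,
of the flow losses
\begin{equation}
 b-k\ \text{ under }0,\qquad k\ell\ \text{ under }N,\qquad
 c+(k+c)\ell-b\ell'\ \text{ under }A,
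 \label{eq:flows}
\end{equation}
where $\ell'$ denotes the odds after a clean finding. Note that
$k\lH=c-(b-k-c)\lH<c<b-k$.

A \emph{round} is a spell of auditing that ends with the next inspection.
Its expected discount factor is $\beta\tau/\kappa=1/(1+\alpha)$. A round
that takes the odds from $\ell$ to $\ell'$, followed by $N$ forever after
a clean finding, has loss
\begin{equation}
 B(\ell,\ell')=\frac{\alpha\{c+(k+c)\ell-b\ell'\}+k\ell'}{1+\alpha}.
 \label{eq:B}
\end{equation}
By \eqref{eq:patient}, this is strictly increasing in $\ell'$. Define
\[
 \lambda=\frac{k-\alpha b}{k-\alpha c}\in(0,1),\qquad
 f(\ell)=(1-\lambda)\lH+\lambda\ell,\qquad
 \ell_n=\lH(1-\lambda^n)\quad(n\geq0).
\]
Thus $\ell_0=0$ and $f(\ell_n)=\ell_{n+1}$. Substitution gives
\begin{equation}
 B(\ell,\ell')-k\ell=\frac{k-\alpha c}{1+\alpha}\{f(\ell')-\ell\}.
 \label{eq:compare}
\end{equation}
One more round is therefore worthwhile exactly when $\ell\geq f(\ell')$.
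Also $v_A(p)=p\{b-k-B(\ell,\lH)\}$, since both sides are affine in $p$ and
agree at $p_H$ and as $p\to0$. With $\Gamma=(k-\alpha b)\lH/(1+\alpha)$,
define for real $n\geq0$
\begin{align}
 v_n(x)&=x\bigl[b-k-\min\{b-k,\ ky_0,\ B(y_0,\ell_n)\}\bigr]\notag\\
 &=\max\{0,\ xb-k,\ v_A(x)+x\Gamma\lambda^n\}.
 \label{eq:vn}
\end{align}
This value is nonincreasing in $n$ and tends to $v(x)$. On $[p_L,p_H]$ it
equals $v(x)+x\Gamma\lambda^n$. Finally, put
\[
 s=1-\theta^2,\qquad \nu=\frac{\ln z}{\ln s}.
\]

For $x\in[p_L,p_H]$, play proceeds as follows, with $n=\lfloor\nu\rfloor$.
Both types of administrator begin by auditing. The strategic agency mixes
so that successive clean findings take the odds to
$\ell_n,\ell_{n-1},\ldots,\ell_0=0$. After clean finding $j\leq n$, type
$D$ begins another round with probability $(s^j-z)/(s^{j-1}-z)$. Otherwise
she chooses $N$ forever. After clean finding $n+1$, she chooses $N$
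forever. Verified diversion ends funding.

\begin{theorem}\label{thm:eq}
Under \eqref{eq:domain} and \eqref{eq:patient}, for all $x,z\in(0,1)$
there is a perfect Bayesian equilibrium with exclusion in which the
administrator obtains $v_{\lfloor\nu\rfloor}(x)$. Play follows the
benchmark once she is known to be of type $D$. For $x\in[p_L,p_H]$, the
equilibrium path is the one just described.
\end{theorem}

Appendix~\ref{app:eq} gives the strategies at all priors and histories and
checks deviations.

\subsection{The incentive to wait}

From the agency's point of view, auditing ends with probability $\theta^2$
after each of the first $n$ clean findings. Its value is then one. If
auditing continues, its value is $\theta/(1+\theta)$, the payoff from
diverting until caught. A clean finding is thus worth
\[
 \theta^2+(1-\theta^2)\frac{\theta}{1+\theta}=\theta,
\]
which makes it indifferent about implementing. The administrator is
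indifferent about another round because
$B(\ell_{j+1},\ell_j)=k\ell_{j+1}$. Each such round divides the
probability of $M$ by $s$. After about $\nu$ rounds, type $D$ is too
unlikely to make waiting worthwhile, and any remaining strategic agency
diverts.

\section{Bounds on the administrator's value}\label{sec:bounds}

\subsection{How long doubt can last}

Other equilibria may reward the agency in other ways. The administrator
could grant temporary relief, condition on the dates of past inspections,
or forgive diversion. None of these devices prolongs doubt by much.

Fix a Nash equilibrium. Consider the history generated when $A$ is chosen
in every period and every finding is clean. Let $K$ be the number of
findings after which the odds are still positive. It is a function of the
inspection dates. Write $\PP_\sigma$ and $\E_\sigma$ for probabilities and
expectations when each period is an inspection date independently with
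probability $\sigma$, holding this function fixed. The true law has
$\sigma=\tau$. Discounting will lead us to $\sigma=\kappa$, and
$\tau\leq\kappa\leq\kappa_\rho$.

\begin{proposition}\label{prop:count}
Under \eqref{eq:domain}, in every Nash equilibrium,
$\E_\sigma K\leq\nu+1$ for all $\sigma\in[\tau,\kappa_\rho]$, and
$\E_{\kappa_\rho}K\leq\nu$. If $\tau=1$, then $K\leq\lfloor\nu\rfloor$.
\end{proposition}

The proof is in Appendix~\ref{app:count}. It uses only the agency's
optimality and the presence of type $M$.

\subsection{A guarantee in every equilibrium}

Let $\bar\nu=\lfloor\nu\rfloor$ if $\tau=1$. For $\tau<1$, let
$\bar\nu=\nu$ if $\rho=\beta$ and $\bar\nu=\nu+1$ if $\rho<\beta$. In each
case, Proposition~\ref{prop:count} gives $\E_\kappa K\leq\bar\nu$.

\begin{theorem}\label{thm:lower}
Under \eqref{eq:domain} and \eqref{eq:patient}, the administrator obtains
at least $v_{\bar\nu}(x)$ in every Nash equilibrium. The infimum of her
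equilibrium payoffs therefore lies between $v_{\bar\nu}(x)$ and
$v_{\lfloor\nu\rfloor}(x)$. The two coincide if $\tau=1$, or if
$\rho=\beta$ and $\nu$ is an integer.
\end{theorem}

\begin{proof}
She obtains $0$ by never funding and at least $xb-k$ by always choosing
$N$. For the third term in \eqref{eq:vn}, note that $\mu<\alpha b<k$, and
define $\pi\in(0,1)$ by
\[
 \pi k+(1-\pi)\mu=\alpha b.
\]
Since $k-\mu=(k-\alpha c)/(1+\alpha)$, we have
$(1-\pi)/(1+\alpha)=\lambda$. Let her audit from the start and end funding
upon verified diversion. After each clean finding, let her switch to $N$
forever with probability $\pi$ if the equilibrium odds are positive, and
with probability one if they are zero.

Against type $O$, the odds remain positive almost surely. Assign the value
$-\mu$ to continued auditing, $-k$ to permanent $N$, and $0$ to the end of
funding. In an audited period, diversion gives her
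\[
 -(1-\beta)(k+c)-\beta(1-\tau)\mu=-\mu.
\]
Implementation changes this by
$(1-\beta)b-\beta\tau\{\pi k+(1-\pi)\mu\}=0$. Implementation under $N$ can
only help her. Iterating, she obtains at least $-\mu$ against type $O$.

Against type $H$, she obtains $b-k$ less the cost of auditing. A round
costs $\alpha c/(1+\alpha)$, valued at its start. A further round follows
clean finding $j$ if $K\geq j$ and she has not switched. For a round of
length $t\geq1$, probability times discount factor is
\[
 \tau(1-\tau)^{t-1}\beta^t=\frac{\kappa(1-\kappa)^{t-1}}{1+\alpha}.
\]
The event $\{K\geq j\}$ depends only on the lengths of the first $j$
rounds. The expected cost of auditing is therefore
\[
 \frac{\alpha c}{1+\alpha}\sum_{j\geq0}\lambda^j\,\PP_\kappa(K\geq j)
 =\E_\kappa B(0,\ell_K),
\]
where we use $(k-\alpha b)\lH=\alpha c\lambda/(1-\lambda)$.

Since $B(y_0,\ell')=\mu y_0+B(0,\ell')$, her total payoff is at least
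\[
 x\{b-k-\E_\kappa B(y_0,\ell_K)\}=v_A(x)+x\Gamma\,\E_\kappa\lambda^K.
\]
Jensen's inequality gives $\E_\kappa\lambda^K\geq\lambda^{\bar\nu}$. The
remaining claims follow from Theorem~\ref{thm:eq}.
\end{proof}

The random stopping rule makes the strategic agency's conduct under audit
irrelevant to her payoff against that type. Its conduct matters only
through the time spent auditing a committed agency. The same deviation is
available when $z=0$, with $K$ possibly infinite. Under
\eqref{eq:patient}, the benchmark is thus a worst Nash equilibrium for the
administrator in the original game.

\subsection{Other monitoring rules}

A \emph{monitoring rule} is any strategy that chooses $A$ or $N$ at clean
histories and $0$ after verified diversion. It may be randomized and
history-dependent. A lottery over rules is equivalent to a single rule, so
the next result also covers several possible mandates with total
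probability $z$.

\begin{theorem}\label{thm:upper}
Assume \eqref{eq:domain} and \eqref{eq:patient}, and let type $M$ follow
an arbitrary monitoring rule. In every Nash equilibrium with exclusion,
the administrator obtains at most
\[
 \max\{b-k-c,\ v_{\lceil\nu\rceil-1}(x)\}.
\]
\end{theorem}

The proof is in Appendix~\ref{app:upper}. The term $b-k-c$ is the payoff
from audited implementation by both types, without screening. Define $x^*$
by
\[
 v_A(x^*)+x^*\Gamma\lambda^{\bar\nu}=b-k-c.
\]
The left side is affine and increasing, and $v_A(p_H)=b-k-c$, so
$0<x^*<p_H$. For $x>x^*$, the term $b-k-c$ can be dropped from
Theorem~\ref{thm:upper}. With the mandate to audit every advance, all
equilibria with exclusion then have payoffs in
\begin{equation}
 [\,v_{\bar\nu}(x),\ v_{\lceil\nu\rceil-1}(x)\,].
 \label{eq:interval}
\end{equation}
If $\nu$ is not an integer, Theorem~\ref{thm:eq} attains the upper end, so
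no monitoring rule supports a better equilibrium with exclusion. If also
$\tau=1$, the interval is a single point. From now on, type $M$ again
audits every advance.

\section{Patience, detection, and long-run implementation}
\label{sec:policy}

\subsection{How patient the administrator must be}

\begin{proposition}\label{prop:limit}
Fix $x,z,\tau$ and $b>k+c$. Let $\rho\to1$ with $\rho\leq\beta<1$ and
\[
 \frac{\tau(1-\beta)}{(1-\rho)^2}\longrightarrow r\in[0,\infty].
\]
The infimum of the administrator's Nash equilibrium payoffs converges to
\begin{equation}
 \max\Bigl\{xb-k,\ \
 x(b-k)-\frac{xkc}{b-c}\bigl(1-z^{\,r(b-c)/k}\bigr)\Bigr\},
 \label{eq:limit}
\end{equation}
where $z^\infty=0$. For $x\geq p_H$, her payoff has this limit along every
sequence of Nash equilibria with exclusion.
\end{proposition}

\begin{proof}
Conditions \eqref{eq:domain} and \eqref{eq:patient} eventually hold. We
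have $\alpha/\theta^2\to r$, $\ln\lambda\sim-\alpha(b-c)/k$, and
$\nu\sim\ln(1/z)/\theta^2$. Hence $\lambda^n\to z^{r(b-c)/k}$ whenever
$|n-\nu|\leq1$. Moreover, $\Gamma\to k\lH$ and $v_A(x)\to x(b-k-k\lH)$.
Apply Theorem~\ref{thm:lower} and \eqref{eq:interval}.
\end{proof}

If $r=0$, she is guaranteed $x(b-k)$ in the limit, as though she could
exclude strategic agencies at no cost. If $r=\infty$, the guarantee is the
limit of the benchmark value. The second case includes common discounting
and every fixed ratio of discount rates.

Commitment would require far less patience. Suppose she could commit to
exactly $j$ rounds, followed by $N$ forever if all findings are clean and
by no funding otherwise. Backward induction shows that the first clean
finding is worth $\max\{\theta/(1+\theta),(1+\theta)^{1-j}\}$ to the
agency. If $(1+\theta)^{j-1}>1/\theta$, a strategic agency diverts at once
and her payoff is at least $x(b-k)-\mu-\alpha cj$. For the smallest such
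$j$, this tends to $x(b-k)$ whenever $\theta\to0$ and
$\alpha\ln(1/\theta)/\theta\to0$. For example, with $\rho=0.9$ and
$\tau=1$, a commitment to $22$ inspections exposes every strategic agency
at the first. In Theorem~\ref{thm:eq}, with $z=0.05$ and
$x\in[p_L,p_H]$, a strategic agency may pass $241$.

For $x\leq p_H$ and a positive finite limit of $(1-\beta)/(1-\rho)^2$, the
guarantee \eqref{eq:limit} is strictly decreasing in $\tau$. Better
detection makes diversion under audit less rewarding. A smaller hope of
relief then keeps the agency waiting, and the administrator's reputation
grows more slowly. In the benchmark, her value is nondecreasing in $\tau$
\citep[Theorem~3]{AL2026a}.

\subsection{When intermittent auditing survives}

Call a Nash equilibrium with exclusion \emph{regular} if, at every history
of positive probability at which the administrator is known to be of type
$D$, her continuation payoff is at most $v(p)$. She is then not rewarded
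for revealing her discretion by a switch to a better equilibrium than the
benchmark. The equilibrium in Theorem~\ref{thm:eq} is regular.

\begin{theorem}\label{thm:longrun}
Assume \eqref{eq:domain}.
\begin{enumerate}[label=(\roman*)]
\item Let $\alpha b<k$ and $z\in(0,1)$. Consider any regular equilibrium
with $x>p_L$, or any Nash equilibrium with exclusion and $x>x^*$. Almost
surely, type $D$ audits finitely often, type $O$ implements finitely many
projects, and type $H$ is funded in every period. Hence $G=Rx$.
\item Let $\alpha b\geq k$ and $x\in(p_L,p_H)$. For all sufficiently small
$z>0$, there is a regular perfect Bayesian equilibrium in which,
conditional on type $D$, an agency that passes its first inspection is
inspected infinitely often and $G$ is given by \eqref{eq:G}.
\end{enumerate}
\end{theorem}

Appendix~\ref{app:longrun} contains the proof. Intermittent auditing
requires the administrator to reveal her discretion while audits are still
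worth their cost. In part (i), Theorem~\ref{thm:lower} shows that she does
strictly better by continuing to imitate. By the time she relaxes
monitoring, the agency's reputation exceeds $p_H$ and she never audits
again.

The end of auditing need not be remote when $z$ is small. In
Theorem~\ref{thm:eq}, type $D$ conducts at most $1/\theta^2$ inspections
in expectation, whatever the value of $z$. The selection effect of
\citet{AL2026a} survives there during the transition. Each $\ell_j$ with
$j\geq1$ increases with $c$, while the stopping probabilities do not
depend on $c$. For a prior in $[p_L,p_H]$ under both costs, cheaper
auditing thus weakly lowers expected implementation at each date. It has
no effect on the long-run average.

\section{Discussion and conclusion}\label{sec:discussion}

Under our patience conditions, a possible audit mandate lets the
administrator screen agencies beyond the trust threshold. What this
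guarantees her is governed by the number $\nu$ of inspections needed to
convince a strategic agency that waiting is futile. This number is
quadratic in the agency's effective horizon. Among equally patient players
who discount little, the guaranteed improvement on the benchmark is
therefore negligible. Yet in the equilibria covered by
Theorem~\ref{thm:longrun}(i), the same doubt removes the effect of audit
cost on long-run spending.

The lower bound needs no equilibrium selection, and its proof is unchanged
if the administrator has further types. The other results are narrower.
The upper bound assumes exclusion and does not cover mandates that forgive
diversion or suspend a clean agency. For priors below $x^*$, we do not
identify her best equilibrium, and the long-run conclusion uses
regularity. Finally, the mandate is a behavioral type. An administrator
with a privately known low audit cost would have incentive constraints of
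her own, which we have not analyzed.

\appendix
\section{Equilibrium verification}\label{app:eq}

\subsection{Strategies at every prior}

Let $n=\lfloor\nu\rfloor$, so that $s^{n+1}<z\leq s^n$, and let
$L^*=\min\{b-k,ky_0\}$. We choose an integer $J\geq0$, odds $y_j$, and a
probability $Q_0$. In all cases, $y_j=0$ for $j>J$.
\begin{enumerate}[label=(\alph*)]
\item If $B(y_0,\ell_n)\leq L^*$, take $J=n$, $Q_0=1$, and
$y_j=\ell_{n+1-j}$ for $1\leq j\leq n$. This case includes all
$x\in[p_L,p_H]$.
\item If $B(y_0,0)<L^*<B(y_0,\ell_n)$, define $y_1\in(0,\ell_n)$ by
$B(y_0,y_1)=L^*$. Choose $J\leq n$ with $\ell_{J-1}<y_1\leq\ell_J$. Put
$y_{j+1}=f^{-1}(y_j)$ for $1\leq j<J$, and $Q_0=z/s^J\leq1$.
\item Otherwise, $B(y_0,0)\geq L^*$. Take $J=0$ and $Q_0=z$.
\end{enumerate}
By \eqref{eq:compare}, the $y_j$ are nonincreasing, and
\begin{equation}
 y_j<\lH,\qquad B(y_j,y_{j+1})\geq ky_j\qquad(j\geq1).
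 \label{eq:ladder}
\end{equation}
Put $Q_j=Q_0s^j$ for $j\leq J$, $Q_j=z$ for $j>J$, and $Q_{-1}=1$. Then
$z\leq Q_J<z/s$. The second inequality in \eqref{eq:ladder} is an equality
whenever $Q_j>z$.

After verified diversion or a choice other than $A$, play follows the
benchmark. Every other history belongs to some \emph{stage} $j$, the number
of clean findings so far, and has odds $y_j$. There, type $O$ implements
under $A$ with probability $y_{j+1}/y_j$, taken to be zero if $y_j=0$. It
always diverts under $N$. If $Q_j>z$, type $D$ chooses $A$ in the first
period of the stage with probability $(Q_j-z)/(Q_{j-1}-z)$ and in later
periods with probability one. If $Q_j=z$, she never chooses $A$ in that
stage. When not auditing, she takes the benchmark action, which is $0$ or
$N$ in each such case. By Bayes' rule, the agency expects stage $j$ to
open with $A$ with probability $Q_j/Q_{j-1}$. It then expects $A$ until
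the next inspection.

\subsection{The agency's response}

Assign the value $\theta/(1+\theta)$ to the agency once a stage has opened
with $A$. Since $y_j<\lH$, the end of auditing in a stage $j\geq1$ gives
it the value one. Clean finding $j$ is therefore worth
\[
 w_j=1-\frac{Q_j/Q_{j-1}}{1+\theta}.
\]
This equals $\theta$ for $j\leq J$ and is below $\theta$ for $j>J$. In
stage $j$, the gain from implementing is $\rho\tau(w_{j+1}-\theta)$. The
agency is indifferent for $j<J$ and prefers diversion for $j\geq J$, as
prescribed. Diversion is always optimal and yields
$(1-\rho)/\kappa_\rho=\theta/(1+\theta)$, confirming the assigned value.

\subsection{The administrator's choice}

Assign to stage $j$ the loss $L_j=\min\{b-k,ky_j,B(y_j,y_{j+1})\}$. For
$j\geq1$ this is $ky_j$, by \eqref{eq:ladder}. Choosing $A$ for one period
gives
\[
 \kappa B(y_j,y_{j+1})+(1-\kappa)L_j\geq L_j,
\]
with equality whenever $Q_j>z$. Any other choice leads to the benchmark.
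It gives at least the benchmark loss $\min\{b-k,ky_j,B(y_j,\lH)\}$, which
is at least $L_j$. For $j\geq1$, and for $j=0$ in cases (b) and (c),
$B(y_j,\lH)$ strictly exceeds $\min\{b-k,ky_j\}=L_j$. The benchmark action
is then $0$ or $N$ and attains $L_j$.

Every prescribed action is thus optimal against one-period deviations.
Payoffs are bounded and discounted, so longer deviations are unprofitable
as well. In all three cases $x(b-k-L_0)=v_n(x)$, which proves
Theorem~\ref{thm:eq}.

\section{The duration of doubt}\label{app:count}

We prove Proposition~\ref{prop:count}. Let $\mathcal H$ be the set of
feasible clean histories at which $A$ has always been chosen and
$\ell(h)>0$. Each has positive probability under the pair of types
$(M,O)$, so the agency acts optimally there after $A$. Let $w(h)$ be the
highest continuation payoff that type $O$ can obtain. It depends only on
the public history, because the administrator observes nothing else. Put
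$u=1-w\in[0,1]$.

\subsection{A recursion for the agency's value}

Fix $h\in\mathcal H$. Let $a\geq z(h)$ be the probability of $A$ at $h$,
and let $z'=z(h)/a$ be the posterior of $M$ after that choice. The
agency's value after $A$ is
\[
 \rho(1-\tau)w(h^\circ)+\rho\tau\max\{\theta+w(h^-),\ w(h^+)\}.
\]
Its value after any other choice is at most one. Hence
\[
 u(h)\geq a\{\rho(1-\tau)u(h^\circ)+\rho\tau Y\},\qquad
 Y=\min\{u(h^-),\ \theta+u(h^+)\}\leq1.
\]
Define $U=\min\{1,(1+\theta)u\}$. Multiplying by $1+\theta$ gives
\begin{equation}
 U(h)\geq a\{(1-\kappa_\rho)U(h^\circ)+\kappa_\rho Y\},
 \label{eq:U}
\end{equation}
since the right side is at most one. Against type $M$, the agency obtains
at most $\theta/(1+\theta)$. Thus $U(h)\geq z(h)\geq z$ on $\mathcal H$,
and
\[
 \Phi(h)=\ln\frac{U(h)}{z(h)}\in[0,\ln(1/z)].
\]
Fix $\sigma\in[\tau,\kappa_\rho]$ and put $\eta=-\ln s\geq\theta^2$.

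\subsection{The two possible responses}

Suppose first that $m(h)>0$, so that $h^+\in\mathcal H$. Implementation is
optimal, so $Y=\theta+u(h^+)\leq1$. Put $g=u(h^+)/(1-\theta)\leq1$. Then
$U(h^+)=sg$ and $Y=\theta+(1-\theta)g$. We have $1-\kappa_\rho\leq1-\sigma$
and $\kappa_\rho(1-\theta)=\rho\tau s\leq\sigma$. The expression in braces
in \eqref{eq:U} therefore satisfies
\[
 1-(1-\kappa_\rho)\{1-U(h^\circ)\}-\kappa_\rho(1-\theta)(1-g)
 \geq(1-\sigma)U(h^\circ)+\sigma g.
\]
Divide \eqref{eq:U} by $z(h)=az'$ and use concavity of the logarithm:
\begin{equation}
 \Phi(h)\geq(1-\sigma)\Phi(h^\circ)+\sigma\{\Phi(h^+)+\eta\}.
 \label{eq:stay}
\end{equation}

Suppose next that $m(h)=0$, so that a clean finding makes the odds zero.
Diversion is optimal, so $Y=u(h^-)$. This is at least $z'$, because type
$M$ ends funding. By \eqref{eq:U},
$e^{\Phi(h)}\geq(1-\kappa_\rho)e^{\Phi(h^\circ)}+\kappa_\rho$. Concavity,
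applied with weights $1-\sigma$ and $\sigma$, gives
\begin{equation}
 \Phi(h)\geq(1-\sigma)\Phi(h^\circ)-d,\qquad
 d=\sigma\ln\frac{\sigma}{\kappa_\rho}
   +(1-\sigma)\ln\frac{1-\sigma}{1-\kappa_\rho}\geq0.
 \label{eq:exit}
\end{equation}
Here $d=0$ if $\sigma=\kappa_\rho$, including when $\tau=1$. Otherwise,
use $\ln t\leq t-1$ and $0\leq\kappa_\rho-\sigma\leq(1-\rho)(1-\tau)$ to
obtain
\[
 \frac d\sigma
 \leq\frac{(\kappa_\rho-\sigma)^2}{\sigma\kappa_\rho(1-\kappa_\rho)}
 \leq\frac{(1-\rho)^2(1-\tau)}{\rho\tau^2}\leq\theta^2\leq\eta.
\]

\subsection{Counting inspections}

Let $K_t$ count the findings before period $t$ that leave the odds
positive. Set $X_t=\Phi(h_t)+\eta K_t$ while $h_t\in\mathcal H$, and
$X_t=\eta K_t-d/\sigma$ once the odds are zero. By \eqref{eq:stay} and
\eqref{eq:exit}, $X_t$ is a supermartingale under $\PP_\sigma$. Since
$X_t\geq\eta K_t-d/\sigma$ and $X_0\leq\ln(1/z)=\eta\nu$, monotone
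convergence yields
\[
 \E_\sigma K\leq\nu+\frac d{\sigma\eta}.
\]
This proves the first two claims. When $\tau=1$, $K$ is a nonrandom
integer, which proves the third.

\section{The upper bound}\label{app:upper}

We prove Theorem~\ref{thm:upper}. Fix a monitoring rule and a Nash
equilibrium with exclusion. Let $\mathcal C$ be the set of clean histories
that have positive probability under type $D$. For $h\in\mathcal C$, let
$L(h)$ be her equilibrium loss, and define $w(h)$ as in
Appendix~\ref{app:count}. On the equilibrium path type $O$ diverts under
$N$, since its action is unobserved. The flow losses \eqref{eq:flows}
therefore apply. They are bounded because $\ell(h)\leq y_0$. She can
always choose $N$ forever, so $L(h)\leq k\ell(h)$. For $\zeta\in[0,1)$,
define
\[
 \llow(\zeta)=\inf\bigl(\{\lH\}\cup
 \{\ell(h):h\in\mathcal C,\ z(h)\leq\zeta,\ w(h)\leq\theta\}\bigr).
\]
A clean finding lowers the odds only if type $O$ diverts with positive
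probability. Exclusion then gives $w(h^-)=0$, and optimality gives
$w(h^+)\leq\theta$. For $h^+\in\mathcal C$ with $z(h^+)\leq\zeta$, it
follows that
\begin{equation}
 \ell(h^+)\geq\min\{\ell(h),\llow(\zeta)\}.
 \label{eq:floor}
\end{equation}

\subsection{A bound on losses}

For $0\leq y\leq\lH$, define the concave function
\[
 \Lambda_y(\ell)=\min\{k\ell,\ B(\ell,y),\ c-(b-k-c)\ell\}.
\]
By \eqref{eq:compare}, $\Lambda_y(\ell)=k\ell$ for $\ell\leq f(y)$, and in
particular at $\ell=y$. We claim that, for $h\in\mathcal C$,
\begin{equation}
 z(h)\leq\zeta\ \text{ and }\ y\leq\min\{\ell(h),\llow(\zeta)\}
 \quad\Longrightarrow\quad L(h)\geq\Lambda_y(\ell(h)).
 \label{eq:lossbound}
\end{equation}

At each history in $\mathcal C$, some action has positive probability
under $D$ and is at least as likely under $D$ as under $M$. Always
selecting such an action attains $L(h)$, since each is optimal and losses
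are bounded and discounted. Along this strategy the posterior of $M$ stays
at most $\zeta$. By \eqref{eq:floor}, the odds stay at least $y$.

It remains to check that no single period improves on $\Lambda_y$. The
flow losses under $0$ and $N$ are at least $\Lambda_y(\ell)$. Under $A$,
we need
\[
 \alpha\{c+(k+c)\ell-b\ell'\}+\Lambda_y(\ell')
 \geq(1+\alpha)\Lambda_y(\ell)\qquad(y\leq\ell'\leq\ell).
\]
The left side is concave in $\ell'$. At $\ell'=y$ it is
$(1+\alpha)B(\ell,y)$. At $\ell'=\ell$ it is
$\alpha\{c-(b-k-c)\ell\}+\Lambda_y(\ell)$. The inequality holds at both
endpoints, and hence between them. Iterating proves \eqref{eq:lossbound}.

\subsection{When the administrator must relax}

Suppose that type $D$ chooses $0$ or $A$ with positive probability at
$h\in\mathcal C$, and that this choice leaves the posterior of $M$ at most
$\zeta<1$. Then
\begin{equation}
 \ell(h)\geq f(\llow(\zeta)).
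 \label{eq:relax}
\end{equation}
Suppose not. Put $\ell=\ell(h)$ and $y=\min\{\ell,\llow(\zeta)\}$, so that
$\ell<f(y)\leq\lH$. By \eqref{eq:floor} and \eqref{eq:lossbound}, each
clean successor has odds $\ell'\in[y,\ell]$ and loss at least $k\ell'$.
The choice $0$ then has loss at least $(1-\beta)(b-k)+\beta k\ell>k\ell$.
The choice $A$ has loss at least $\kappa B(\ell,y)+(1-\kappa)k\ell$, which
exceeds $k\ell$ by \eqref{eq:compare}. Both contradict $L(h)\leq k\ell$.

Now take $h\in\mathcal C$ with $z(h)=0$ and $w(h)\leq\theta$. Since
$w(h)<1$, type $D$ chooses $0$ or $A$ with positive probability after some
run of $N$, possibly empty. The odds are unchanged during that run, so
$\ell(h)\geq f(\llow(0))$. Also $\lH\geq f(\llow(0))$. Hence
$\llow(0)\geq f(\llow(0))$, which forces $\llow(0)=\lH$. The choice $0$ at
a clean history always reveals type $D$. Inequality \eqref{eq:relax} with
$\zeta=0$ thus gives the following.
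\begin{enumerate}[label=($*$)]
\item At $h\in\mathcal C$ with $\ell(h)<\lH$, type $D$ never chooses $0$.
If also $z(h)=0$, she chooses $N$.
\end{enumerate}

\subsection{Induction on the administrator's reputation}

We show that $\llow(\zeta)\geq\ell_n$ whenever $\zeta<s^n$, for every
integer $n\geq0$. This is immediate for $n=0$. Assume it for $n$, let
$\zeta<s^{n+1}$, and take $h\in\mathcal C$ with $z(h)\leq\zeta$,
$w(h)\leq\theta$, and $\ell(h)<\lH$.

By ($*$), both types of administrator fund from $h$ onward until diversion
is verified. Let $P_t$ be the probability, conditional on $h$, that the
next $A$ comes after exactly $t$ choices of $N$, and let $P=\sum_tP_t$.
An agency that always diverts obtains one if $A$ never comes. Otherwise it
obtains at least $\theta/(1+\theta)$, since it is funded until caught and
is caught with probability at most $\tau$ in each period. Hence
\[
 \theta\geq w(h)\geq1-\frac P{1+\theta},\qquad\text{so}\qquad P\geq s.
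\]
Let $z_t$ be the posterior of $M$ after $t$ choices of $N$ and one of $A$.
Bayes' rule gives $\sum_tP_tz_t\leq z(h)$. Some $t$ with $P_t>0$ therefore
has $z_t\leq\zeta/s<s^n\leq1$. Since $z_t<1$, type $D$ plays this sequence
with positive probability. By \eqref{eq:relax} and the induction
hypothesis,
\[
 \ell(h)\geq f(\llow(\zeta/s))\geq f(\ell_n)=\ell_{n+1}.
\]
This completes the induction.

Finally, let $n=\lceil\nu\rceil-1$, so that $z<s^n$. Apply
\eqref{eq:lossbound} at the initial history with $\zeta=z$ and
$y=\min\{y_0,\ell_n\}$. If $y=y_0$, the payoff is at most $xb-k$.
Otherwise the three terms of $\Lambda_y(y_0)$ correspond to the payoffs
$xb-k$, $v_A(x)+x\Gamma\lambda^n$, and $b-k-c$. This proves
Theorem~\ref{thm:upper}.

\section{Long-run implementation}\label{app:longrun}

\subsection{Proof of Theorem~\ref{thm:longrun}(i)}

Take $h\in\mathcal C$ at which $A$ has always been chosen and
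$\ell(h)\geq\lH$. Then $p=p(h)\in[x,p_H]$ and $z\leq z(h)<1$. Continuation
play is a Nash equilibrium with these priors, the agency's past private
actions serving only as a private randomization. Since $\bar\nu$ is
nonincreasing in $z$, Theorem~\ref{thm:lower} gives the administrator at
least $v_A(p)+p\Gamma\lambda^{\bar\nu}$.

Suppose she chooses $0$ or $N$ at $h$ with positive probability. This
reveals type $D$ and has flow payoff at most
$\max\{0,pb-k\}\leq v(p)\leq b-k-c$. In a regular equilibrium with
$x>p_L$, her payoff is then at most $v(p)=v_A(p)$, a contradiction. In any
equilibrium with exclusion, apply \eqref{eq:lossbound} after that choice,
with $\zeta=0$ and $y=\lH$. The three terms of $\Lambda_{\lH}$ agree at
$\lH$, and the third has the smallest slope. Her payoff is therefore at
most $b-k-c$, a contradiction when $x>x^*$.

Thus her first choice other than $A$ at a clean history occurs at odds
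below $\lH$. By ($*$), that choice is $N$ and so are all later choices.
Type $H$ is consequently always funded. By \eqref{eq:relax} and $f>0$,
type $D$ does not audit when the odds are zero.

Draw the inspection lotteries for all periods in advance. By
Proposition~\ref{prop:count} with $\sigma=\tau$, the date $T$ of
inspection $K+1$ under uninterrupted auditing is almost surely finite. By
the end of period $T$, diversion has been verified, or type $D$ has
switched to $N$ forever, or the odds are zero. The last event has
probability zero under type $O$. After $T$, therefore, type $D$ does not
audit and type $O$ does not implement. Only type $H$ contributes to $G$.

\subsection{Proof of Theorem~\ref{thm:longrun}(ii)}

We first define a \emph{pause} for an administrator known to be of type
$D$ at belief $p_H$. In each period she chooses $A$ with probability
$\phi\in(0,1-\theta]$ and $N$ otherwise. From the first $A$ onward,
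including the agency's response to it, play follows the benchmark. Choices
of $0$ do not end the pause, and the agency diverts under $N$. This is an
equilibrium, because $A$ and $N$ both have flow loss $k\lH$ and the
agency's incentives after $A$ are those of the benchmark. The agency's
value $\omega$ after a choice of $N$ in the pause solves
\[
 \omega=1-\rho+\rho\{(1-\phi)\omega+\phi\rho\theta\}.
\]
It equals $1-\rho+\rho\theta>\theta$ at $\phi=1-\theta$ and tends to one
as $\phi\to0$. The number
\[
 \hat s=\frac{\omega-\theta}{\omega-\theta/(1+\theta)}
\]
therefore ranges over a nondegenerate interval in $(0,1)$. For all small
$z$, we can choose $\phi$ and an integer $J\geq1$ with $\hat s^J=z$.

Use the stage strategies of Appendix~\ref{app:eq} with
$y_1=\cdots=y_J=\lH$, $y_j=0$ for $j>J$, and
$Q_j=\max\{\hat s^j,z\}$ for $j\geq0$. Make one change. In stages
$1,\ldots,J$, type $D$ chooses $N$ when she does not audit, and any choice
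other than $A$ starts a pause.

Each of the first $J$ clean findings is worth
$(1-\hat s)\omega+\hat s\theta/(1+\theta)=\theta$ to the agency. Later
findings are worth $\theta/(1+\theta)$. It is therefore willing to mix in
stage $0$ and to implement in stages $1,\ldots,J-1$. From stage $J$ onward
it prefers to divert, as prescribed.

For the administrator, $N$ is optimal after stage $J$, where the odds are
zero. In stage $J$ it is also optimal, because
\[
 B(\lH,0)-k\lH=\frac{(\alpha b-k)\lH}{1+\alpha}\geq0.
\]
In stages $1,\ldots,J-1$, both $A$ and $N$ give loss $k\lH$, and $0$ is
worse. In stage $0$, her returns are those of the benchmark, so $A$ is
optimal. The strategies form a perfect Bayesian equilibrium, and it is
regular.

Conditional on type $D$, an agency that passes its first inspection stays
at belief $p_H$. It enters a pause after at most $J$ findings and then
reaches benchmark play in finite time almost surely. The first inspection
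is passed with the same probabilities as in the benchmark, which gives
\eqref{eq:G}.

\begin{thebibliography}{99}

\bibitem[Ablyatifov and Lukyanov(2026a)]{AL2026a}
Ablyatifov, E., and G. Lukyanov (2026a). Reputation and delegated public
spending. arXiv:2509.03087, version dated 27 October 2026.

\bibitem[Ablyatifov and Lukyanov(2026b)]{AL2026b}
Ablyatifov, E., and G. Lukyanov (2026b). Monitoring costs and grant
renewal. arXiv:2509.03087, version dated December 2026.

\bibitem[Abreu and Gul(2000)]{AG2000}
Abreu, D., and F. Gul (2000). Bargaining and reputation.
\emph{Econometrica} 68, 85--117.

\bibitem[Atakan and Ekmekci(2013)]{AE2013}
Atakan, A. E., and M. Ekmekci (2013). A two-sided reputation result with
long-run players. \emph{Journal of Economic Theory} 148, 376--392.

\bibitem[Bar-Isaac and Deb(2021)]{BD2021}
Bar-Isaac, H., and J. Deb (2021). Reputation with opportunities for
coasting. \emph{Journal of the European Economic Association} 19,
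200--236.

\bibitem[Bhaskar(2019)]{Bhaskar2019}
Bhaskar, D. (2019). Tempting and testing through costly monitoring.
Working paper.

\bibitem[Cripps et~al.(2005)]{CDP2005}
Cripps, M. W., E. Dekel, and W. Pesendorfer (2005). Reputation with equal
discounting in repeated games with strictly conflicting interests.
\emph{Journal of Economic Theory} 121, 259--272.

\bibitem[Cripps and Thomas(1997)]{CT1997}
Cripps, M. W., and J. P. Thomas (1997). Reputation and perfection in
repeated common interest games. \emph{Games and Economic Behavior} 18,
141--158.

\bibitem[Fudenberg and Levine(1989)]{FL1989}
Fudenberg, D., and D. K. Levine (1989). Reputation and equilibrium
selection in games with a patient player. \emph{Econometrica} 57,
759--778.

\bibitem[Gossner(2011)]{Gossner2011}
Gossner, O. (2011). Simple bounds on the value of a reputation.
\emph{Econometrica} 79, 1627--1641.

\bibitem[Halac and Prat(2016)]{HP2016}
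Halac, M., and A. Prat (2016). Managerial attention and worker
performance. \emph{American Economic Review} 106, 3104--3132.

\bibitem[Kreps and Wilson(1982)]{KW1982}
Kreps, D. M., and R. Wilson (1982). Reputation and imperfect information.
\emph{Journal of Economic Theory} 27, 253--279.

\bibitem[Lukyanov(2026)]{Lukyanov2026}
Lukyanov, G. (2026). Audit silence and the capacity trap.
arXiv:2509.04035.

\bibitem[{\"O}zdo{\u g}an(2014)]{Ozdogan2014}
{\"O}zdo{\u g}an, A. (2014). Disappearance of reputations in two-sided
incomplete-information games. \emph{Games and Economic Behavior} 88,
211--220.

\bibitem[Schmidt(1993)]{Schmidt1993}
Schmidt, K. M. (1993). Reputation and equilibrium characterization in
repeated games with conflicting interests. \emph{Econometrica} 61,
325--351.

\end{thebibliography}
\end{document}
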